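\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lp}{\ell^{\mathrm{pool}}}
\newcommand{\lc}{\ell^{\mathrm{cond}}}

\title{Sharp Lee Bounds under Stratified Randomization\\ with Many Small Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far stratum labels can tighten Lee bounds when an experiment has many small strata and the analyst relies only on random assignment and monotone selection. For matched pairs, the pooled Lee bounds are always sharp. For every larger stratum size, some data distributions point identify the effect while the pooled bounds are uninformative. We then measure the gap between the sharp bounds and the conditional Lee bounds that would be available if each stratum's distribution were known. With $T$ of $N$ units treated per stratum, let $\omega=\min\{2T,\,2(N-T),\,\sqrt{N\log N}\}$. As both arms grow, the normalized worst-case gap is $(\beta+o(1))/\omega$, where $\beta\approx0.2802$ is Bernstein's constant. Under a margin condition with constant $\kappa$, it is $(\pi^2\kappa/3+o(1))/\omega^2$. Cross-fitted trimming cutoffs cannot reach either rate. We construct statistics that come arbitrarily close to each constant and give finite-sample confidence bounds under heterogeneous treatment shares.
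\end{abstract}

\section{Introduction}

Many experiments with attrition randomize within schools, clinics, or villages. A researcher who reports the bounds of Lee (2009) must then decide what to do with the strata. Ferman, Siqueira, and Possebom (2026), henceforth FSP, describe the two usual options. Trimming within each stratum targets the conditional Lee bounds, which are tighter, but the estimates are unreliable when strata are small. Pooling, with inverse probability weights if treatment shares differ, is stable but discards the information in the strata. The problem is hardest in what FSP call label-based designs, where a stratum has no neighbors from which to borrow information.

This raises a question that comes before estimation. Suppose that the number of strata is unlimited, that each stratum has $N$ units, and that nothing is assumed about how the units in a stratum are related. How much of the gain from conditioning is identified?

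We first determine when any of it is. FSP state that the pooled Lee bounds are sharp under equal shares, and their argument concerns the distribution of one unit's data. Many strata also reveal the joint distribution of a whole stratum's data. Relative to that distribution, we show that the pooled bounds are always sharp if and only if the strata are pairs. With two units per arm and continuous outcomes, they fail to be sharp whenever conditioning would help at all.

Our main results measure the part of the gain that is not identified. We obtain the exact asymptotic worst-case gap between the sharp and conditional bounds, with and without a margin condition, for every sequence of designs in which both arms grow. Both gaps are governed by
\begin{equation}\label{eq:omega}
\omega=\min\big\{2T,\ 2(N-T),\ \sqrt{N\log N}\big\},
\end{equation}
where $T$ is the number of treated units per stratum. The treatment share therefore has no first-order effect once the smaller arm has $\frac12\sqrt{N\log N}$ units. The upper bounds are constructive. They use statistics whose randomization mean is a valid bound for every fixed set of potential outcomes, so finite-sample inference follows directly.

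The paper relates to three strands of work. The first studies attrition and covariate-assisted bounds. Bai, Hsieh, Liu, and Tabord-Meehan (2024) analyze point estimators in stratified experiments with attrition. Semenova (2025) estimates conditional Lee bounds when the conditional distributions can be learned. Ji, Lei, and Spector (2023) use duality and cross-fitting to obtain bounds that stay valid when they cannot be learned. To our knowledge, theirs is the best existing approach for our setting. Applied within strata, it loses at least a multiple of $m^{-1/2}$ in the worst case, and of $m^{-1}$ under the margin condition, where $m$ is the size of the smaller arm. Our bounds improve on both rates.

The second strand asks what randomization reveals about joint potential outcomes in one finite population (Copas, 1973; Christy and Kowalski, 2024). Chen, Roth, and Spiess (2025) show that the counts of response types are formally identified by repeated assignments of the same units, although one assignment reveals little. Many strata supply repetition, but from an unknown mixture of finite populations. We characterize the resulting loss for Lee bounds.

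The third strand supplies several of our tools. Estimating a nonsmooth functional through a polynomial approximation goes back to Lepski, Nemirovski, and Spokoiny (1999), and Bernstein's constant appears in the minimax risk of Cai and Low (2011). For binomial mixtures, D'Haultf\oe uille and Rathelot (2017) study partial identification, and Tian, Kong, and Valiant (2017) obtain the rate $1/N$. Vinayak, Kong, Valiant, and Kakade (2019) obtain $1/\sqrt{N\log G}$ with a moderate number $G$ of groups. These papers assume independence within groups, and their logarithms reflect sampling error. The logarithm in \eqref{eq:omega} is a limit on identification and remains when $G=\infty$.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:pooled} treats the pooled bounds, and Section~\ref{sec:gap} gives the gap to the conditional bounds. Section~\ref{sec:inference} presents the construction and inference. Section~\ref{sec:conclusion} concludes.

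\section{General Setting with Many Small Strata}\label{sec:setting}

Each stratum has $N$ units, of which $T\in\{1,\dots,N-1\}$ are treated. Write $N_0=N-T$, $m=\min\{T,N_0\}$, and $\eta=T/N$. Unit $i$ has potential outcomes and selection indicators
\[
W_i=(Y_i^*(1),Y_i^*(0),S_i(1),S_i(0))\in[0,1]^2\times\{0,1\}^2 .
\]
Under treatment $D_i=d$, we observe $(S_i,Y_i)=Z_i(d):=(S_i(d),S_i(d)Y_i^*(d))$. There are no covariates other than the stratum label.

\begin{assumption}[Sampling of strata]\label{ass:sampling}
The vectors $(W_1,\dots,W_N)$ are i.i.d.\ across strata. Units are listed in random order, so their joint law $Q$ is exchangeable. It is otherwise unrestricted.
\end{assumption}

\begin{assumption}[Stratified randomization]\label{ass:random}
In each stratum, the treated set is uniform among subsets of size $T$, independently across strata and of all potential variables.
\end{assumption}

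\begin{assumption}[Monotone selection]\label{ass:mono}
$S_i(1)\ge S_i(0)$ for every unit.
\end{assumption}

We maintain these assumptions unless stated otherwise. As the number of strata grows, the data reveal the law $P(Q)$ of
\[
O=(Z_1(1),\dots,Z_T(1),Z_{T+1}(0),\dots,Z_N(0)).
\]
The average treatment effect among always-observed units is
\[
\Delta_{AO}=\frac{\theta(Q)}{\pi_{AO}}-\mu_0,\qquad \theta(Q)=\E[S_i(0)Y_i^*(1)],
\]
where $\pi_{AO}=\Pr(S_i(0)=1)>0$ and $\mu_0=\E[Y_i^*(0)\mid S_i(0)=1]$ are point identified. We therefore work with $\theta$. Dividing a gap in $\theta$ by $\pi_{AO}$ gives the gap in $\Delta_{AO}$.

The laws $Q$ with $P(Q)=P$ form a convex and weakly compact set. Hence the identified set for $\theta$ is an interval $[\theta^{LB},\theta^{UB}]$ with attained endpoints. Replacing $Y_i^*(1)$ by $1-Y_i^*(1)$ exchanges the roles of the endpoints, so we treat only $\theta^{LB}$.

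Let $U_i(y)=S_i(1)\mathbf 1\{Y_i^*(1)\le y\}$ and $V_i=S_i(0)$. Monotone selection gives
\begin{equation}\label{eq:layer}
S_i(0)Y_i^*(1)=\int_0^1V_i\{1-U_i(y)\}\,dy .
\end{equation}
For a law $R$ of a single unit, put $a_R(y)=\E_R[U_i(y)]$ and $b_R=\E_R[V_i]$. Lee's lower bound on $\theta$ keeps the lowest mass $b_R$ of observed treated outcomes, and equals
\[
\ell(R)=\int_0^1\big(b_R-a_R(y)\big)_+\,dy .
\]
The pooled bound $\lp$ is $\ell$ evaluated at the one-unit marginal of $Q$. It depends only on $P$.

To define conditional bounds, we use a random-strata version of the label-based model in Appendix E of FSP. In a \emph{label model} $\Pi$, each stratum draws a law $R\sim\Pi$, and its units are i.i.d.\ from $R$. The conditional Lee bound is $\lc=\int\ell(R)\,d\Pi(R)$. Our object of study is
\[
\Gamma_{N,T}(\Pi)=\lc-\theta^{LB}.
\]
The label model generates the data, but the analyst does not assume it: $\theta^{LB}$ is the minimum over all $Q$ allowed by Assumptions~\ref{ass:sampling}--\ref{ass:mono}.

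\begin{lemma}[Ordering of the bounds]\label{lem:order}
For every $P$, $\lp\le\theta^{LB}$. In a label model, $\theta^{LB}\le\lc$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:layer}, because $V(1-U)\ge0$ and $V(1-U)\ge V-U$. For the second, replace each $R$ by Lee's least favorable law. Draw $\xi$ uniformly on $[0,1]$, and set $S(1)=\mathbf 1\{\xi\le a_R(1)\}$ and $S(0)=\mathbf 1\{\xi\le b_R\}$. When $S(1)=1$, set $Y^*(1)=\inf\{y:a_R(y)\ge\xi\}$. Draw $Y^*(0)$ from its $R$-law given $S(0)$. The laws of $Z(1)$ and $Z(0)$ are unchanged, and so is $P$. Moreover, $\E[V\{1-U(y)\}]=(b_R-a_R(y))_+$, so the new model has $\theta=\lc$.
\end{proof}

\begin{remark}[Heterogeneous shares]
Suppose that $(N,T)$ takes finitely many values across strata, with $Q$ unrestricted given $(N,T)$. The sharp bound is then the unit-weighted average of the sharp bounds for each value of $(N,T)$, and the results below apply to each term.
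\end{remark}

\section{Sharpness of Pooled Lee Bounds}\label{sec:pooled}

We first ask when the first inequality in Lemma~\ref{lem:order} is an equality.

\begin{theorem}[Pooled bounds are always sharp only for pairs]\label{thm:pairs}
\mbox{}
\begin{enumerate}
\item[(a)] If $N=2$, then $\theta^{LB}=\lp$ for every $P$.
\item[(b)] For every $N\ge3$ and every $T$, there is a label model in which the pooled Lee interval for $\Delta_{AO}$ is $[0,1]$ and the identified set is $\{1\}$.
\item[(c)] Let $m\ge2$, and consider a label model in which the pooled distribution of observed treated outcomes has no atoms. Then $\theta^{LB}=\lp$ if and only if $\lc=\lp$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $O=(Z_1(1),Z_2(0))$ and $O'=(Z_2(1),Z_1(0))$, with selection patterns $(s,t)$ and $(s',t')$. Any symmetric coupling of $P$ with itself such that $t'\le s$ and $t\le s'$ defines an admissible $Q$ with $P(Q)=P$.

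Let $P_{st}$ be the restriction of $P$ to pattern $(s,t)$, and write $|\cdot|$ for total mass. Let $\chi(O)\in[0,1]$ be the fraction of the treated observation that Lee's rule trims, with $\chi=0$ when $s=0$. The trimmed mass is $|\chi P_{11}|+|\chi P_{10}|=|P_{10}|-|P_{01}|$. Hence
\[
A=(1-\chi)P_{10}\qquad\text{and}\qquad B=\chi P_{11}+P_{01}
\]
have equal mass. The rest of $P$ consists of $M_1=(1-\chi)P_{11}$, $M_2=\chi P_{10}$, and $M_3=P_{00}$. Omitting terms of zero mass, take the coupling
\[
\frac{A\otimes B+B\otimes A}{|A|}+\sum_{j=1}^3\frac{M_j\otimes M_j}{|M_j|}.
\]
It is symmetric, has marginals $P$, and satisfies both inequalities term by term. Unit 1 is always observed exactly when $t'=1$, which happens exactly when $O$ is drawn from $A$ or $M_1$. These are the untrimmed observations, so $\theta(Q)=\lp$.

(b) Let $S_i(1)=1$ and $Y_i^*(0)=0$. Toss a fair coin for each stratum, and set $Y_i^*(1)$ and $S_i(0)$ equal to its value for all $i$. Half of the treated outcomes are trimmed, so Lee's interval is $[0,1]$. Under any $Q$ with the same observed law, exchangeability gives $Y_i^*(1)=S_j(0)$ almost surely for all $i\ne j$. For distinct $i,j,k$, it follows that $Y_i^*(1)=S_j(0)=Y_k^*(1)=S_i(0)$. Thus $\Delta_{AO}=1$.

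(c) One direction is Lemma~\ref{lem:order}. For the other, note that $\ell(R)=\E_R[U_i(y)Y_i^*(1)]$ whenever $a_R(y)=b_R$. Choose $y^*$ such that $U_i:=U_i(y^*)$ has pooled mean $\E[V_i]$. Every compatible $Q$ then satisfies
\[
\theta(Q)-\lp=\E_Q\big[(V_i-U_i)(Y_i^*(1)-y^*)\big].
\]
By monotone selection and the absence of atoms, the integrand is almost surely positive on $\{V_i\ne U_i\}$. So if $Q$ attains $\lp$, then $U_i=V_i$ almost surely. Exchangeability gives
\[
\E_Q[U_1U_2-2U_1V_N+V_{N-1}V_N]=0.
\]
Since $m\ge2$, this expectation is determined by $P$, and it equals $\int(a_R(y^*)-b_R)^2\,d\Pi$. Therefore $\ell(R)=\E_R[U_iY_i^*(1)]$ for almost every $R$. Integrating gives $\lc=\lp$.
\end{proof}

\section{The Gap to Conditional Lee Bounds}\label{sec:gap}

\subsection{Partial Identification Strategy with Valid Scores}

A \emph{configuration} is a list $(U_i,V_i)_{i\le N}\in\{0,1\}^{2N}$. A \emph{score} is a real function $\phi(u,v)$ of the counts $u=\sum_iD_iU_i$ and $v=\sum_i(1-D_i)V_i$. We call $\phi$ \emph{valid} if, for every configuration,
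\begin{equation}\label{eq:valid}
\E_D[\phi(u,v)]\le\frac1N\sum_{i=1}^NV_i(1-U_i),
\end{equation}
where $\E_D$ averages over the assignment. Each score defines an observable stratum statistic
\[
\Phi=\int_0^1\phi\Big(\sum_iD_iS_i\mathbf 1\{Y_i\le y\},\ \sum_i(1-D_i)S_i\Big)\,dy .
\]
Trimming within the stratum corresponds to the score $(v/N_0-u/T)_+$. That score is not valid, since \eqref{eq:valid} fails for any nonconstant configuration with $U_i=V_i$ for all $i$.

Let $q_\phi(a,b)$ be the mean of $\phi$ under independent counts $u\sim\mathrm{Bin}(T,a)$ and $v\sim\mathrm{Bin}(N_0,b)$. The map $\phi\mapsto q_\phi$ is a linear bijection onto the polynomials of degree at most $T$ in $a$ and at most $N_0$ in $b$. Define the \emph{loss} on $[0,1]^2$ by
\[
L_\phi(a,b)=(b-a)_+-q_\phi(a,b).
\]
A label model is \emph{binary} if $S(1)=1$, $Y^*(0)=0$, and $Y^*(1)\in\{0,1\}$. In that case $a_R(y)$ equals $a=\Pr_R(Y^*(1)=0)$ for all $y<1$. Any distribution of $(a,b)$ on $[0,1]^2$ arises from a binary model.

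\begin{lemma}[Duality]\label{lem:dual}
If $\phi$ is valid, then $\E_D[\Phi]\le N^{-1}\sum_iS_i(0)Y_i^*(1)$, $L_\phi\ge0$, and
\begin{equation}\label{eq:dual}
\Gamma_{N,T}(\Pi)\le\int\!\!\int_0^1L_\phi(a_R(y),b_R)\,dy\,d\Pi(R).
\end{equation}
If $\Pi$ is binary, some valid score gives equality.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:layer} and \eqref{eq:valid}. For the second, average \eqref{eq:valid} over $U_i=\mathbf 1\{\xi_i\le a\}$ and $V_i=\mathbf 1\{\xi_i\le b\}$ with i.i.d.\ uniform $\xi_i$. Since $\E[\Phi]$ depends only on $P$, we have $\E[\Phi]\le\theta^{LB}$, which is \eqref{eq:dual}.

For binary $\Pi$, minimize the mean of the right side of \eqref{eq:valid} over distributions on configurations that reproduce the law of $(u,v)$. After a random permutation of the units, a solution is an admissible $Q$ with observed law $P$. The value of this finite linear program is therefore at least $\theta^{LB}$. Its dual maximizes $\E[\phi(u,v)]$ over valid scores, and strong duality gives equality.
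\end{proof}

\subsection{Exact Asymptotic Gaps}

Let $E_K$ be the smallest uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $K$. Bernstein (1914) proved that $KE_K$ converges to a limit $\beta$. Its value is $0.28016\ldots$ (Varga and Carpenter, 1985). Recall $\omega$ from \eqref{eq:omega}, where the logarithm is natural.

\begin{theorem}[Worst-case gap]\label{thm:sup}
Along every sequence of designs with $m\to\infty$,
\[
\sup_\Pi\Gamma_{N,T}(\Pi)=\frac{\beta+o(1)}{\omega}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper} for the upper bound and Appendix~\ref{app:lower} for the lower bound.
\end{proof}

The gap is smaller when $b_R-a_R(y)$ is rarely near zero. Fix $\kappa>0$ and $\epsilon_0\in(0,1/2)$ with $2\kappa\epsilon_0<1$.

\begin{assumption}[Margin]\label{ass:margin}
If $R\sim\Pi$ and $y$ is independently uniform on $[0,1]$, the law of $b_R-a_R(y)$ has a density of at most $\kappa$ on $[-\epsilon_0,\epsilon_0]$.
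\end{assumption}

This holds for continuous outcomes if each $a_R$ has a density of at least $1/\kappa$ wherever $|a_R(y)-b_R|\le\epsilon_0$. It can also hold for discrete outcomes when response rates vary continuously across strata. Like the label model, it restricts the data-generating process and is not assumed by the analyst.

\begin{theorem}[Gap under a margin condition]\label{thm:margin}
Let $\mathcal M$ be the set of label models that satisfy Assumption~\ref{ass:margin}. Along every sequence of designs with $m\to\infty$,
\[
\sup_{\Pi\in\mathcal M}\Gamma_{N,T}(\Pi)=\frac{\pi^2\kappa/3+o(1)}{\omega^2}.
\]
Moreover, consider the fixed binary model in which $b$ is uniform on $[0,1]$ and $a=1-b$. Its pooled and conditional lower bounds on $\Delta_{AO}$ are $0$ and $1/2$. If $2m\ge\sqrt{N\log N}$, its sharp lower bound on $\Delta_{AO}$ is
\[
\frac12-\frac{\pi^2+o(1)}{3N\log N}.
\]
\end{theorem}

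\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The terms in $\omega$ come from two obstacles. The data reveal moments of $a$ and $b$ only up to the sizes of the arms, which gives $2m$. In addition, a score must be valid for strata of fixed composition. For such strata, a component of $q_\phi$ with frequency $K$ is amplified by up to about $e^{K^2/2N}$. Resolving the kink of $(b-a)_+$ at that frequency takes an amplitude of about $1/K$, and the product of the two is of constant order when $K\approx\sqrt{N\log N}$. The appendices make this precise.

\begin{remark}[Independence within strata has identifying power]
An analyst who assumes the label model may use any score with $L_\phi\ge0$. The best polynomial minorant of degree $m$ in $b-a$ then leaves a gap of at most $E_m=O(1/m)$. In balanced designs, this is of smaller order than the gap in Theorem~\ref{thm:sup}.
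\end{remark}

\subsection{Comparison with Cross-Fitted Trimming}

The dual form of Lee's bound is $S(0)Y^*(1)\ge tS(0)-S(1)(t-Y^*(1))_+$ for every cutoff $t\in[0,1]$. Following Ji, Lei, and Spector (2023), one can hold out a treated and a control unit, compute a cutoff $\hat t\in[0,1]$ from all other data, and average statistics of the form
\[
\Psi=\hat t\,S_N(0)-S_1(1)\big(\hat t-Y_1^*(1)\big)_+ .
\]
This gives a valid bound. Since $\omega/\sqrt m\to\infty$, the next result shows that its rate is never optimal.

\begin{proposition}[Limits of estimated cutoffs]\label{prop:crossfit}
There is a label model in which $\lc-\E[\Psi]\ge1/(32\sqrt m)$ for every rule $\hat t$. For large $m$, there is a model in $\mathcal M$ in which $\lc-\E[\Psi]\ge\kappa/(256m)$ for every rule.
\end{proposition}

\begin{proof}
Take a binary model in which the parameter of the larger arm is $1/2$, and let $x=b-a$. Conditional on $x$, the loss is $x_+-x\E_x[\hat t]\ge0$. For $0<x\le x_0:=1/(8\sqrt m)$, the Kullback--Leibler divergence between the data at $x$ and $-x$ is at most $4mx^2/(1/4-x^2)\le4/15$. By Pinsker's inequality, the total variation distance is below $1/2$. The losses at $x$ and $-x$ therefore sum to at least $x/2$. For the first claim, let $x=\pm x_0$ with equal probability. For the second, give $x$ density $\kappa$ on $[-\epsilon_0,\epsilon_0]$ and integrate over $(0,x_0)$.
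\end{proof}

\section{Construction and Inference under Heterogeneous Shares}\label{sec:inference}

\subsection{Scores that Attain the Gaps}

We start from a smooth minorant of $|x|$. An even function $f$ is a \emph{profile} if
\[
f''(x)=\int k(\xi)\cos(\xi x)\,d\xi,\qquad ce^{-|x|}\le d(x):=|x|-f(x)\le C(1+|x|)^{-2},
\]
for some $c,C>0$ and some even $C^\infty$ function $k$ with compact support in $(-\varrho,\varrho)$, where $\varrho<1$. Put $\alpha=\omega/N$ and define the even polynomial
\begin{equation}\label{eq:p}
p(x)=\frac{f(0)}\omega+\frac1\omega\int k(\xi)\,
\frac{1-\frac12\big\{(1+\ii x\tan\alpha\xi)^N+(1-\ii x\tan\alpha\xi)^N\big\}}{\xi^2}\,d\xi .
\end{equation}
Let $\mathcal T_j(a)=\cos(j\arccos(2a-1))$ be the Chebyshev polynomials on $[0,1]$, and expand
\[
q^0(a,b):=\tfrac12\{b-a+p(b-a)\}=\sum_{j+l\le N}c_{jl}\,\mathcal T_j(a)\mathcal T_l(b).
\]
Let $q^1$ retain the terms with $\max\{j,l\}\le\varrho\omega/2$. Since $\omega\le2m$, there is a score whose polynomial is $q^1$. Subtract from that score the smallest constant $\nu\ge0$ that makes it valid, and call the result $\phi_f$. The constant is computable, because \eqref{eq:valid} depends only on the four type counts and so consists of $\binom{N+3}3$ inequalities. Thus $\phi_f$ is valid in every design.

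\begin{proposition}[Loss of the constructed scores]\label{prop:loss}
Fix a profile $f$ and let $m\to\infty$. There are functions $e\ge0$ on $[-1,1]$ such that $L_{\phi_f}(a,b)\le e(b-a)+o(\omega^{-2})$ uniformly on $[0,1]^2$, and
\[
\sup e\le\frac{\|d\|_\infty+o(1)}{2\omega},\qquad
\int_{-1}^1e\le\frac{\|d\|_1+o(1)}{2\omega^2},\qquad
\sup_{|x|\ge\epsilon_0}e(x)=o(\omega^{-2}).
\]
For every $\epsilon>0$, some profile has $\|d\|_\infty\le2\beta+\epsilon$, and some profile has $\|d\|_1\le2\pi^2/3+\epsilon$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Finite-Sample Confidence Bounds}

We now drop Assumption~\ref{ass:sampling} and hold all potential variables fixed. There are $G$ strata and $n$ units. Stratum $\lambda_g$ has $N_g$ units, $T_g$ treated units, and weight $w_g=N_g/n$. It uses a valid score $\phi_g$ with statistic $\Phi_g$ and range $\rho_g=\max\phi_g-\min\phi_g$. Let $\Delta_{AO,n}$ be the average effect among the always-observed units in the sample, which we assume exist. Define
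\[
\hat\theta=\sum_gw_g\Phi_g,\qquad
(\hat\pi_{AO},\hat M_0)=\sum_g\frac{w_g}{N_g-T_g}\sum_{i\in\lambda_g}(1-D_i)S_i\,(1,Y_i).
\]

\begin{theorem}[Design-based inference]\label{thm:inference}
\mbox{}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:random} and~\ref{ass:mono}, with probability at least $1-\delta$,
\[
\hat\pi_{AO}\,\Delta_{AO,n}\ \ge\ \hat\theta-\hat M_0-\Big\{\tfrac12\log(1/\delta)\sum_gw_g^2(\rho_g+2)^2\Big\}^{1/2}.
\]
\item[(b)] For a fixed profile and a fixed share $\eta\in(0,1)$,
\[
\max|\phi_f|=O(N^\zeta),\qquad \zeta=\frac{(1-2\eta)^2}{8\eta(1-\eta)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The variables $\Phi_g-(N_g-T_g)^{-1}\sum_{i\in\lambda_g}(1-D_i)S_i(Y_i+\Delta_{AO,n})$ are independent and have ranges of at most $\rho_g+2$. By Lemma~\ref{lem:dual}, their $w_g$-weighted sum has nonpositive mean. Hoeffding's inequality gives (a). See Appendix~\ref{app:size} for (b).
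\end{proof}

In balanced designs the scores are uniformly bounded. With $G$ strata of equal size, the sampling term is then $O(G^{-1/2})$. It is negligible relative to the gap in Theorem~\ref{thm:sup} once $G/(N\log N)\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Under randomization and monotone selection alone, pair labels add nothing to the pooled Lee bounds, while labels of larger strata can add a great deal. The unidentified part of the conditional gain is, in the worst case, of exact order $1/\omega$, or $1/\omega^2$ under a margin condition. A researcher who wants to use the strata can replace within-stratum trimming by a valid score and keep finite-sample coverage.

Three limits should be kept in mind. Outcomes must be bounded. The constants are asymptotic in stratum size, so in small strata it is better to choose the score by linear programming over \eqref{eq:valid}. Finally, our least favorable models have binary outcomes, and the gap for a particular continuous model may be smaller than the worst case.

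\appendix
\bigskip
\begin{center}\Large Appendix\end{center}

All limits are taken as $m\to\infty$, so that $\omega\to\infty$ and $\alpha\le\sqrt{\log N/N}\to0$. Constants $c,C>0$ may change from line to line and do not depend on $(N,T)$. An unmarked norm is a supremum norm. The spectrum of a function is the support of its Fourier transform, with the convention $e^{\ii\xi x}$.

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Existence of Profiles}

We use two published results about real entire functions $F$ of exponential type at most one.
\begin{enumerate}
\item[(F1)] $\inf_F\sup_{x\in\mathbb R}\big||x|-F(x)\big|=\beta$. This is due to Bernstein; see Lubinsky (2007).
\item[(F2)] Some $F$ satisfies $F\le|x|$ and $\int_{\mathbb R}(|x|-F)=2\pi^2/3$. This is the degree-one minorant of Littmann (2006), rescaled from type $2\pi$, where the error for $|x|$ is $1/6$.
\end{enumerate}

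\begin{lemma}[Nearly extremal profiles]\label{lem:profile}
For every $\epsilon>0$, some profile has $\|d\|_\infty\le2\beta+\epsilon$, and some profile has $\|d\|_1\le2\pi^2/3+\epsilon$.
\end{lemma}

\begin{proof}
By (F1), shifted downward, or by (F2), take $F$ such that $d_F=|x|-F\ge0$ and either $\|d_F\|_\infty\le2\beta+\epsilon/2$ or $\|d_F\|_1=2\pi^2/3$. By symmetrizing, we may take $F$ even.

Fix an even Schwartz function $\chi$ with spectrum in $[-1,1]$ and $0\le\chi\le1=\chi(0)$. Choose $C_0>0$ with $1-\chi(x)\le C_0x^2$. Put $f_0=(|\cdot|*\chi)/\int\chi$. Then $f_0''=2\chi/\int\chi$, and $d_0=|x|-f_0$ decreases faster than any power. The function $F-f_0=d_0-d_F$ has type at most one and is bounded or integrable. By the Paley--Wiener theorem and Bernstein's inequality, it has spectrum in $[-1,1]$, and it and all its derivatives are bounded.

Let $\psi(x)=\sup_{|t-x|\le1}\{t^2|d_0(t)|+e^{-|t|}\}$ and $h=(\psi*\chi)/\int_{-1}^1\chi$. Then $h$ is even and Schwartz, has spectrum in $[-1,1]$, and satisfies $h\ge x^2|d_0|+e^{-|x|}$. For $\delta>0$, set
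\[
f_\delta=f_0+\chi(\delta x)(F-f_0)-C_0\delta^2h .
\]
We have $|x|-f_\delta=\chi(\delta x)d_F+\{1-\chi(\delta x)\}d_0+C_0\delta^2h$, so
\[
C_0\delta^2e^{-|x|}\le|x|-f_\delta\le\chi(\delta x)d_F+2C_0\delta^2h .
\]
Also, $f_\delta''$ is Schwartz with spectrum in $[-1-\delta,1+\delta]$. Hence $f(x)=(1+2\delta)f_\delta(x/(1+2\delta))$ is a profile, and it has the required norm for small $\delta$.
\end{proof}

\subsection{Auxiliary Results on Randomization Means}

The Bernstein coefficients of order $n$ of a polynomial $h$ are the numbers $h_v$ with $h(a)=\sum_vh_v\binom nva^v(1-a)^{n-v}$. For Chebyshev polynomials, the first bound below is in Lemma 4.4 of Vinayak et al.\ (2019). We adapt their generating-function argument.

\begin{lemma}[Bernstein coefficients]\label{lem:coef}
If $h$ has degree at most $K\le n$, then $\max_v|h_v|\le(n+1)e^{K^2/n}\|h\|_{[0,1]}$. If $K\le n/2$, then also
\[
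\max_v|h_v|\le C(1+K/\sqrt n)\,e^{K^2/\{2(n-K)\}}\|h\|_{[0,1]} .
\]
\end{lemma}

\begin{proof}
Normalize $\|h\|_{[0,1]}=1$. Since $h_0=h(0)$ and $h_n=h(1)$, assume $0<v<n$. Put $x=v/n$, $\sigma=\sqrt{x(1-x)}$, and $Z=xe^{\ii t}+1-x$. Then
\[
h_v\binom nvx^v(1-x)^{n-v}=\frac1{2\pi}\int_{-\pi}^{\pi}Z^nh(xe^{\ii t}/Z)\,e^{-\ii vt}\,dt .
\]
By the standard Stirling bound, the binomial probability on the left is at least $1/(\sigma\sqrt{8n})\ge1/(n+1)$.

Let $A_\pm=\sqrt x\,e^{\ii t/2}\pm\ii\sqrt{1-x}$. Then $A_+A_-=Z$ and $2xe^{\ii t}/Z-1=\frac12(A_+/A_-+A_-/A_+)$. The two numbers $|A_\pm|^2$ are $1+w$ and $1-w$, where $w=2\sigma|\sin(t/2)|$. By the maximum principle, $|h(a)|\le|z|^K$ whenever $2a-1=\frac12(z+1/z)$ and $|z|\ge1$. The integrand is therefore bounded by
\[
(1+w)^{(n+K)/2}(1-w)^{(n-K)/2}.
\]
This expression is largest at $w=K/n$, where $\log(1\pm w)\le\pm w$ bounds it by $e^{K^2/n}$. This proves the first claim. The expression is also at most
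\[
e^{Kw-(n-K)w^2/2}\le e^{K^2/\{2(n-K)\}}\,e^{-(n-K)(w-w_0)_+^2/2},\qquad w_0=\frac K{n-K}.
\]
Since $w\ge2\sigma|t|/\pi$, the last factor integrates to at most $C(w_0+n^{-1/2})/\sigma$. The second claim follows.
\end{proof}

For a polynomial $q(a,b)$ of total degree at most $N$, define a function $\B q$ on configurations by linearity from
\[
\B[a^jb^l]=\E\big[U_{\sigma_1}\cdots U_{\sigma_j}V_{\sigma_{j+1}}\cdots V_{\sigma_{j+l}}\big],
\]
where $\sigma$ is a uniform permutation of the units. This is the classical polar form of $q$ (Ramshaw, 1989). Write $\tau_i=V_i-U_i$. We use four properties.
\begin{enumerate}
\item[(P1)] If the units are i.i.d.\ with means $(a,b)$, then $\E[\B q]=q(a,b)$. In particular, $\|q\|_{[0,1]^2}\le\|\B q\|$.
\item[(P2)] $\E_D[\phi]=\B q_\phi$. It suffices to check this for $\phi=\binom uj\binom vl/\{\binom Tj\binom{N_0}l\}$, which has $q_\phi=a^jb^l$.
\item[(P3)] Suppose that $h$ and $\tilde h$ have degrees at most $n_1$ and $n_2$, with $n_1+n_2\le N$. Then $\|\B[h(a)\tilde h(b)]\|$ is at most the product of their largest absolute Bernstein coefficients of orders $n_1$ and $n_2$. This follows from the check in (P2), applied to disjoint random samples of sizes $n_1$ and $n_2$.
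\item[(P4)] $\B[\{1+z(b-a)\}^N]=\prod_i(1+z\tau_i)$, because $\B[(b-a)^j]=\E[\tau_{\sigma_1}\cdots\tau_{\sigma_j}]$.
\end{enumerate}

\subsection{Near Validity and Truncation}

Let $r=\sum_i|\tau_i|$ and $s=\sum_i\tau_i$. The right side of \eqref{eq:valid} equals $(r+s)/(2N)$. By (P4) and the identity $1\pm\ii\tan t=e^{\pm\ii t}\sec t$,
\begin{equation}\label{eq:H}
\B q^0=\frac{s+H(r,s)}{2N},\qquad
H(r,s)=\frac{f(0)}\alpha+\frac1\alpha\int k(\xi)\frac{1-\sec^r(\alpha\xi)\cos(\alpha s\xi)}{\xi^2}\,d\xi .
\end{equation}

\begin{lemma}[Near validity]\label{lem:H}
For large $m$ and all $|s|\le r\le N$, we have $H(r,s)\le r+C/\log^2N$. For $0\le s\le N$,
\[
s-H(s,s)\le d(\alpha s)/\alpha+C(1+\alpha s)^{-2}.
\]
\end{lemma}

\begin{proof}
Since $f(x)=f(0)+\int k(\xi)(1-\cos\xi x)\xi^{-2}\,d\xi$, we can write $H(r,s)=f(\alpha s)/\alpha-\mathcal E$, where
\[
\mathcal E=\frac1\alpha\int k(\xi)\,\Xi(\xi)\cos(\alpha s\xi)\,d\xi,\qquad
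\Xi(\xi)=\frac{\sec^r(\alpha\xi)-1}{\xi^2}.
\]
Fix $\gamma\in(\varrho^2/2,1/2)$. For small $\alpha$, $\log\sec(\alpha\varrho)\le\gamma\alpha^2$. The Taylor coefficients of $\Xi$ are nonnegative, so on the complex disc $|\xi|\le\varrho$,
\[
|\Xi(\xi)|\le\Xi(\varrho)\le Cr\alpha^2e^{\gamma r\alpha^2}.
\]
By Cauchy's estimates, the same bound holds for the first four derivatives of $\Xi$ on the support of $k$. With $z=\alpha|s|$, integration by parts gives
\begin{equation}\label{eq:E}
|\mathcal E|\le Cr\alpha e^{\gamma r\alpha^2}(1+z)^{-4}.
\end{equation}
Since $\omega^2\le N\log N$, we have $r\alpha^2\le\log N$, and therefore
\begin{equation}\label{eq:amp}
\alpha e^{\gamma r\alpha^2}\le N^{\gamma-1/2}\sqrt{\log N}\to0 .
\end{equation}

If $|s|<r/2$, then \eqref{eq:E} and \eqref{eq:amp} give $H\le|s|+o(1)r\le r$.

Now let $|s|\ge r/2$, so that $r\alpha\le2z$. If $r\alpha^2\le1$, then $e^{\gamma r\alpha^2}\le2$. Otherwise \eqref{eq:amp} gives $e^{\gamma r\alpha^2}\le1/\alpha\le r\alpha\le2z$. In both cases \eqref{eq:E} yields $|\mathcal E|\le C(1+z)^{-2}$, which proves the second claim. It also gives
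\[
H-r\le-ce^{-z}/\alpha+C(1+z)^{-2}.
\]
For $z\le\frac12\log(1/\alpha)$, the right side is negative once $\alpha$ is small. For larger $z$, it is at most $C/\log^2N$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
$\|\B[q^0-q^1]\|=o(\omega^{-2})$.
\end{lemma}

\begin{proof}
Choose $\varrho_1<\varrho$ such that $|\tan\alpha\xi|\le\alpha\varrho_1$ on the support of $k$ for small $\alpha$. For real $t$ and complex $x$,
\[
|1+\ii tx|^2\le\exp(2|t||\operatorname{Im}x|+t^2|x|^2).
\]
As a function of $t=\tan\alpha\xi$, the numerator in \eqref{eq:p} vanishes at zero together with its first derivative. Taylor's theorem then gives
\[
|p(x)|\le C\omega(1+|x|^2)\exp\big(\varrho_1\omega|\operatorname{Im}x|+\tfrac12\alpha\omega|x|^2\big).
\]
After the substitution $2a-1=\cos t_1$ and $2b-1=\cos t_2$, each $c_{jl}$ is a Fourier coefficient of $q^0$, up to a factor of at most four. Let $J=\max\{j,l\}$, and shift the contour in the variable with index $J$ by a distance $y>0$. On the new contour, $|\operatorname{Im}(b-a)|\le\frac12\sinh y$ and $|b-a|\le\cosh y$. Hence
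\begin{equation}\label{eq:cjl}
|c_{jl}|\le C_y\,\omega\exp\Big\{-Jy+\frac\omega2\big(\varrho_1\sinh y+\alpha\cosh^2y\big)\Big\}.
\end{equation}

The discarded terms have $\omega/2<J/\varrho$. Fix $y\in(0,1)$ with $4\delta:=y-(\varrho_1/\varrho)\sinh y>0$, and fix an integer $M\ge1/\delta$. For small $\alpha$, there are two cases.

If $J\le N/(2M)$, then \eqref{eq:cjl} gives $|c_{jl}|\le C\omega e^{-3\delta J}$. Lemma~\ref{lem:coef} and (P3), with $n_1=n_2=MJ$, give $\|\B[\mathcal T_j\mathcal T_l]\|\le CJ^2e^{2\delta J}$.

If $J>N/(2M)$, then $\omega<2M\alpha J$, so \eqref{eq:cjl} with $y=4$ gives $|c_{jl}|\le C\omega e^{-3J}$. Lemma~\ref{lem:coef} and (P3), with $n_1=j$ and $n_2=l$, give $\|\B[\mathcal T_j\mathcal T_l]\|\le CJ^2e^{2J}$.

Each $J$ corresponds to at most $2J+1$ pairs. The total is at most $C\omega\sum_{J>\varrho\omega/2}J^3e^{-\delta J}=o(\omega^{-2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loss} and of the Upper Bounds in Theorems~\ref{thm:sup} and~\ref{thm:margin}}

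By (P2), \eqref{eq:H}, and Lemmas~\ref{lem:H} and~\ref{lem:trunc},
\[
\nu\le C/(N\log^2N)+o(\omega^{-2})=o(\omega^{-2}).
\]
By (P1), it follows that $L_{\phi_f}(a,b)=\frac12\{|x|-p(x)\}+o(\omega^{-2})$ uniformly, where $x=b-a$.

Apply (P1) with $U_i=0$ and $V_i\sim\mathrm{Bernoulli}(|x|)$. Since $p$ is even, $|x|-p(x)=N^{-1}\E[s-H(s,s)]$ with $s\sim\mathrm{Bin}(N,|x|)$. By Lemma~\ref{lem:H}, we may take
\[
e(x)=\frac1{2\omega}\E\big[\tilde d(\alpha s)\big],\qquad \tilde d(z)=d(z)+C\alpha(1+z)^{-2}.
\]
The bound on $\sup e$ is immediate. Each binomial probability integrates to $1/(N+1)$ over $[0,1]$, so
\[
\int_{-1}^1e\le\frac\alpha{\omega^2}\sum_{s\ge0}\tilde d(\alpha s)=\frac{\int_0^\infty d+o(1)}{\omega^2}.
\]
For $|x|\ge\epsilon_0$, we have $\Pr(s<N\epsilon_0/2)\le e^{-cN}$, so $e(x)=O(\omega^{-3})$. Together with Lemma~\ref{lem:profile}, this proves Proposition~\ref{prop:loss}.

By \eqref{eq:dual}, $\Gamma_{N,T}(\Pi)\le\sup e+o(\omega^{-2})$ for all $\Pi$, and $\Gamma_{N,T}(\Pi)\le\kappa\int e+o(\omega^{-2})$ uniformly over $\mathcal M$. Using the profiles of Lemma~\ref{lem:profile} and letting $\epsilon\downarrow0$ gives the two upper bounds. \qed

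\subsection{Proof of Theorem~\ref{thm:inference}(b)}\label{app:size}

For large $N$, $\omega=\sqrt{N\log N}$. Let $q^2$ be a polynomial in $b-a$ of degree at most $\sqrt N$ that is within $O(N^{-1/2})$ of $(b-a)_+$. The values of a score are the Bernstein coefficients of its polynomial, of orders $T$ and $N_0$. Applying the second bound of Lemma~\ref{lem:coef} in each variable shows that the score of $q^2$ is $O(1)$.

By Proposition~\ref{prop:loss}, $q_{\phi_f}-q^2$ has norm $O(N^{-1/2})$. Its degree in each variable is at most $K=\varrho\omega/2$. By the same lemma, its score is bounded by
\[
\frac{C\log N}{\sqrt N}\exp\Big\{\frac{K^2}2\Big(\frac1{T-K}+\frac1{N_0-K}\Big)\Big\}
=N^{-1/2+\varrho^2/\{8\eta(1-\eta)\}+o(1)} .
\]
This is $O(N^\zeta)$, since $\varrho<1$ and $\zeta=1/\{8\eta(1-\eta)\}-1/2$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Passing to subsequences, we may assume that one of two cases holds throughout. In each case we use binary models supported on a segment, parameterized by $x=b-a\in[-\lambda,\lambda]$.
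\begin{itemize}
\item Case A: $\omega=\sqrt{N\log N}$. Take $\lambda=1$ and $(a,b)=(\frac{1-x}2,\frac{1+x}2)$.
\item Case B: $\omega=2m$. Take $\lambda=\frac12$, with $(a,b)=(\frac12,\frac12+x)$ if $m=N_0$ and $(a,b)=(\frac12-x,\frac12)$ otherwise.
\end{itemize}
For a valid score, let $q(x)$ be the restriction of $q_\phi$ to the segment. Put
\[
L(x)=x_+-q(x)\ge0,\qquad h(t)=1-q(\lambda\sin t)\ge0 .
\]
Fix a small $\epsilon>0$, and let $K=\lceil(1+\epsilon)\lambda\omega\rceil$.

\subsection{Auxiliary Lemma on the Effective Degree of a Valid Score}

In Case A, validity forces $1-q$ to have nonnegative Bernstein coefficients. Lorentz (1963) showed that such polynomials have derivative bounds of order $\sqrt N$. We also need a bound on their Fourier tails.

\begin{lemma}[Effective degree]\label{lem:degree}
Uniformly over valid scores, $\|h'\|\le C\omega\|h\|$. Moreover, there is a polynomial $\tilde q$ of degree at most $K$ with $\|q-\tilde q\|_{[-\lambda,\lambda]}\le o(1/\omega)\|h\|$.
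\end{lemma}

\begin{proof}
In Case B, $q$ has degree at most $m=\lambda\omega$. Take $\tilde q=q$, and use Bernstein's inequality for trigonometric polynomials.

In Case A, draw the units independently, with $(U_i,V_i)=(0,1)$ with probability $(1+x)/2$ and $(U_i,V_i)=(1,0)$ otherwise. Let $1-c_j$ be the randomization mean of $\phi$ when $j$ units have the first type. Validity gives $c_j\ge0$, and
\[
1-q(x)=\sum_{j=0}^Nc_j\binom Nj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{N-j}.
\]
For real $t$ and $y$, we have $|1\pm\sin(t+\ii y)|=\cosh y\pm\sin t$. Therefore
\begin{equation}\label{eq:strip}
|h(t+\ii y)|\le(\cosh y)^N\Big\{1-q\Big(\frac{\sin t}{\cosh y}\Big)\Big\}\le e^{Ny^2/2}\|h\| .
\end{equation}
Cauchy's estimate with radius $N^{-1/2}$ gives $\|h'\|\le\sqrt{eN}\,\|h\|$.

Write $h(t)=\sum_{|j|\le N}\hat h_je^{\ii jt}$, and take $y=K/N$. The function $h(t-\ii y)$ has Fourier coefficients $\hat h_je^{jy}$. By \eqref{eq:strip} and the $L^1$ bound for the Dirichlet kernel, for all $l\le N$,
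\[
\Big|\sum_{K<j\le l}\hat h_je^{jy}e^{\ii jt}\Big|\le C(\log N)e^{Ny^2/2}\|h\| .
\]
Summation by parts against the decreasing weights $e^{-jy}$ gives
\[
\Big|\sum_{j>K}\hat h_je^{\ii jt}\Big|\le C(\log N)e^{-K^2/2N}\|h\|
\le C(\log N)N^{-(1+\epsilon)^2/2}\|h\|=o(1/\omega)\|h\| .
\]
The terms with $j<-K$ are the complex conjugates of these. The remaining partial sum is a polynomial of degree at most $K$ in $\sin t$, which we take as $1-\tilde q(\sin t)$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:sup}}

The probability measures on the segment form a weakly compact convex set, the valid scores form a convex set, and $\int L\,d\Pi$ is continuous and affine in each argument. Lemma~\ref{lem:dual} and the minimax theorem of Sion (1958) give
\[
\sup_\Pi\Gamma_{N,T}(\Pi)\ge\inf_{\phi\text{ valid}}\|L\|_{[-\lambda,\lambda]} .
\]
The zero score is valid, so it suffices to consider scores with $\|L\|\le1$. For these, $\|h\|\le2$. Since $L\ge0$, Lemma~\ref{lem:degree} shows that $\tilde q+\|L\|/2$ is within $\|L\|/2+o(1/\omega)$ of $x_+$. The smallest error for $x_+=(x+|x|)/2$ on $[-\lambda,\lambda]$ at degree $K$ is $\lambda E_K/2$. Hence
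\[
\|L\|\ge\lambda E_K-o(1/\omega)=\frac{\beta+o(1)}{(1+\epsilon)\omega}.
\]
Let $\epsilon\downarrow0$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:margin}}

Give $x$ density $\kappa$ on $[-\epsilon_0,\epsilon_0]$ and a constant positive density on the rest of the segment. This model $\Pi$ belongs to $\mathcal M$. Let $\phi$ attain equality in Lemma~\ref{lem:dual}, and take $\epsilon\le\epsilon_0$. The upper bound already proved gives $\int_{-\lambda}^\lambda L\le C\omega^{-2}$.

We first show that $\|h\|$ is bounded. By Lemma~\ref{lem:degree}, $h\ge\|h\|/2$ on an interval of length $c/\omega$. The image of this interval under $t\mapsto\lambda\sin t$ has length at least $c/\omega^2$, and $L\ge\|h\|/2-1$ on that image. Hence $\|h\|=O(1)$. It follows that $\|q-\tilde q\|=o(1/\omega)$ and that $L$ is uniformly bounded. Since $\int L\to0$, we also get
\begin{equation}\label{eq:small}
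\int_{-\pi}^\pi L(\lambda\sin t)\,dt\to0 .
\end{equation}

The next step is a localized form of the Poisson summation argument for one-sided approximation; see Carneiro and Vaaler (2010). Take an even integer $n$ with $n/K\to\epsilon$, and let
\[
w(t)=\Big(\frac{\sin(nt/2)}{n\sin(t/2)}\Big)^2=\sum_{|l|<n}w_le^{\ii lt}.
\]
Here $w_l\ge0$, $0\le w\le1$, $w(0)=1$, $w(\pi)=0$, and $\int_{-\pi}^\pi w=2\pi/n$. Define
\[
I_j=\int_{-\pi}^\pi L(\lambda\sin t)\,w(t)\cos\{j(K+n)t\}\,dt .
\]
For $j\ge1$, we have $w(t)\cos\{j(K+n)t\}=\sum_lw_l\cos(v_lt)$, where $v_l=j(K+n)+l$ satisfies $K<v_l\le j(K+2n)$. This function is orthogonal to $\tilde q(\lambda\sin t)$, and its integral against $(q-\tilde q)(\lambda\sin t)$ is $o(\omega^{-2})$. For integers $v\ge2$,
\[
\int_{-\pi}^\pi(\sin t)_+\cos(vt)\,dt=-\frac{1+(-1)^v}{v^2-1}.
\]
Also, $\sum_lw_l\{1+(-1)^{v_l}\}=w(0)\pm w(\pi)=1$. Thus
\[
I_j\le-\frac{\lambda}{j^2(K+2n)^2}+o(\omega^{-2}).
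\]
For fixed $J$, the Fej\'er kernel $1+2\sum_{j=1}^J(1-j/J)\cos ju$ is nonnegative, and so is $Lw$. Consequently,
\[
I_0\ge\frac{2\lambda}{(K+2n)^2}\sum_{j=1}^J\frac{1-j/J}{j^2}-o(\omega^{-2}).
\]

On $\epsilon\le|t|\le\pi$, we have $w=O(\omega^{-2})$, so by \eqref{eq:small} this range contributes $o(\omega^{-2})$ to $I_0$. A change of variables on $|t|\le\epsilon$ then gives
\[
I_0\le\frac1{\lambda\cos\epsilon}\int_{-\epsilon_0}^{\epsilon_0}L+o(\omega^{-2})
\le\frac{\Gamma_{N,T}(\Pi)}{\kappa\lambda\cos\epsilon}+o(\omega^{-2}).
\]
Combining the last two displays,
\[
\liminf\omega^2\,\Gamma_{N,T}(\Pi)\ge\frac{2\kappa\cos\epsilon}{(1+\epsilon)^2(1+2\epsilon)^2}\sum_{j=1}^J\frac{1-j/J}{j^2}.
\]
As $J\to\infty$ and $\epsilon\downarrow0$, the right side tends to $\pi^2\kappa/3$.

Finally, in Case A with $\kappa=1/2$, the model $\Pi$ is the fixed model in the theorem. It has $\pi_{AO}=1/2$, $\mu_0=0$, $\lp=0$, and $\lc=1/4$. The matching bounds give $\Gamma_{N,T}(\Pi)=(\pi^2/6+o(1))/(N\log N)$, which is the last claim. \qed

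\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Y., M. H. Hsieh, J. Liu, and M. Tabord-Meehan (2024). Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition. \emph{Journal of Applied Econometrics} 39.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Mathematica} 37.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Carneiro, E. and J. D. Vaaler (2010). Some extremal functions in Fourier analysis, II. \emph{Transactions of the American Mathematical Society} 362.

Chen, J., J. Roth, and J. Spiess (2025). Testing monotonicity in a finite population. arXiv:2512.25032.

Christy, N. and A. E. Kowalski (2024). Counting defiers: A design-based model of an experiment can reveal evidence beyond the average effect. arXiv:2412.16352.

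Copas, J. B. (1973). Randomization models for the matched and unmatched $2\times2$ tables. \emph{Biometrika} 60.

D'Haultf\oe uille, X. and R. Rathelot (2017). Measuring segregation on small units: A partial identification analysis. \emph{Quantitative Economics} 8.

Ferman, B., D. Siqueira, and V. Possebom (2026). Partial identification under stratified randomization. arXiv:2601.12566.

Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Littmann, F. (2006). Entire majorants via Euler--Maclaurin summation. \emph{Transactions of the American Mathematical Society} 358.

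Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. \emph{Mathematische Annalen} 151.

Lubinsky, D. S. (2007). On the Bernstein constants of polynomial approximation. \emph{Constructive Approximation} 25.

Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design} 6.

Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}. arXiv:2008.12720.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.

Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

Varga, R. S. and A. J. Carpenter (1985). On the Bernstein conjecture in approximation theory. \emph{Constructive Approximation} 1.

Vinayak, R. K., W. Kong, G. Valiant, and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{International Conference on Machine Learning}. arXiv:1902.04553.

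\endgroup
\end{document}
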